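# Symmetries and implicit identifying assumptions in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression coefficient is usually defended in one of two ways: the controls capture treatment assignment, or they capture untreated outcomes. We ask what other defenses exist. Consider a population regression with one treatment regressor and arbitrary fixed controls that include period effects (in a cross-section, an intercept). An assumption imposed unit by unit can remove selection bias only if it makes at least as many restrictions as these two do. The assumptions attaining this bound are indexed by a symmetry group of the specification, in which the two familiar defenses are $-I$ and $I$. In three standard classes of specifications this list is exhaustive: any other population has selection bias under almost every reweighting of its units. For cross-sections, this is a converse to double robustness. By contrast, balanced two-way fixed effects (TWFE) without covariates has a continuum of further justifications once there are three periods. Suppose, for example, that every unit adopts treatment, with adoption probabilities linear in the current demeaned untreated outcome and with common coefficients. Then TWFE has no selection bias if the adoption period is coded as half treated. Every nonzero difference-in-differences estimand with cohort-by-period weights that are nonnegative after adoption has selection bias for some outcomes.

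## 1. Introduction

Researchers who read a regression coefficient causally tend to offer one of two arguments. The *design-based* argument says that treatment is as good as random, with an expectation that is linear in the controls (Angrist, 1998; Athey and Imbens, 2022). The *model-based* argument says that untreated outcomes are linear in the controls, as under parallel trends. Either argument removes selection bias, and the literature commonly presents them as the two options (e.g., Goldsmith-Pinkham, Hull and Kolesár, 2024).

Chen (2024) works backward from a regression to the assumptions it needs. He holds assignment probabilities fixed and lets potential outcomes vary freely. The regression then estimates a causal contrast exactly when the probabilities solve a linear system, whose solutions he calls *implicit designs*. This requirement is demanding: it is rejected in all nine studies he re-examines.

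A researcher whose implicit design is rejected need not embrace the outcome model. She might hope that a partial restriction on assignment and a partial restriction on outcomes suffice together. She might also hope that treatment responds to outcomes in a way the regression cancels. When is either hope warranted? What is the full list of assumptions that justify a given regression?

This paper computes that list for regressions whose controls do not depend on treatment. Let $q$ stack the units' expected treatment paths, let $y$ stack their untreated outcomes, and let $M$ residualize on the controls. Selection bias is proportional to $q'My$. We call a set of unit-by-unit restrictions on $(q_i,y_i)$ a **justification** if it forces $q'My=0$.

First, for arbitrary controls $X_i$ that include period effects, we classify the justifications that leave the most free parameters (Theorem 2.2). No linearity or smoothness is assumed of them. Nevertheless, each takes the form
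$$(I-O_i)\,q_i+(I+O_i)\,y_i=X_i\gamma .$$
Here $O=\mathrm{diag}(O_1,\dots,O_n)$ is a **symmetry** of the specification: a unit-by-unit linear map that preserves residual sums of squares. Setting $O=-I$ gives the implicit design, and setting $O=I$ gives the outcome model. The theorem also yields every rule by which assignment can depend on a unit's own untreated outcomes without creating selection bias (Corollary 2.3).

Second, for three standard classes of specifications, everything outside this list is a coincidence that almost every reweighting of the units destroys (Theorem 3.1). In a cross-section, therefore, either expected treatment or the untreated outcome must be exactly linear in the controls. The choice can differ only across subsamples with which the controls are fully interacted. The same dichotomy holds for balanced TWFE with two or more generic time-varying covariates.

Third, balanced TWFE without covariates has many more justifications, since its symmetries are all the orthogonal transformations of demeaned paths. Some of them violate both random timing and parallel trends. One is a linear model of Ashenfelter's (1978) dip in which all units eventually adopt. There, TWFE with a half-treated adoption period has no selection bias, however outcomes trend or persist. Among difference-in-differences estimands with cohort-by-period weights, this protection *requires* negative weights on treated observations (Theorem 3.3). The comparisons criticized by de Chaisemartin and D'Haultfœuille (2020) and Goodman-Bacon (2021) thus have a benefit as well as a cost.

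These results build on several literatures. That either of two models suffices is known from work on double robustness (Robins et al., 2007; Kline, 2011; Chattopadhyay and Zubizarreta, 2023), including for panels (Arkhangelsky and Imbens, 2022; Huber, 2026). Blandhol et al. (2022), Chen (2024), and Zhao, Ding and Li (2025) prove necessity of design conditions when outcomes are unrestricted. We allow joint restrictions on the two.

Rambachan and Roth (2020) express bias as a finite-population covariance between assignment probabilities and outcomes, which is our starting point. Ghanem, Sant'Anna and Wüthrich (2022) and Marx, Tamer and Tang (2022) study which forms of selection are compatible with parallel trends. We study when a regression survives the failure of parallel trends. The closest precedent for our dip example is symmetric differencing (Heckman and Robb, 1985; Chabé-Ferret, 2015), which cancels selection on transitory shocks under stationarity. Our example restricts the selection rule and needs no stationarity.

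Section 2 gives the classification, Section 3 applies it, and Section 4 covers other estimators. Proofs are in the appendix. All results concern population estimands.

## 2. Justifications and symmetries

There are $n$ units, and unit $i$ is observed for $T_i$ periods. Its treatment $W_i$ takes values in a finite set, with marginal probabilities $\pi_i(w)$. Potential outcomes $y_i(w)\in\mathbb R^{T_i}$ are fixed, and $y_i$ denotes the untreated path. Consider the regression
$$Y_i=f_i(W_i)\,\tau+X_i\gamma+\epsilon_i, \tag{2.1}$$
where $Y_i=y_i(W_i)$, the regressor $f_i(w)\in\mathbb R^{T_i}$ is known, and $X_i$ is a fixed matrix of controls. The population coefficients minimize $\sum_i\mathbb E\|Y_i-f_i(W_i)\tau-X_i\gamma\|^2$.

Let $q_i=\mathbb E f_i(W_i)$. Stack the units, let $\mathcal C$ be the column space of $X$, let $H$ be the orthogonal projection onto $\mathcal C$, and let $M=I-H$. Put $\tilde f_i=f_i(W_i)-(Hq)_i$, and suppose $V=\sum_i\mathbb E\|\tilde f_i\|^2>0$. The Frisch–Waugh–Lovell theorem gives
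$$\tau=\frac1V\sum_i\mathbb E\big[\tilde f_i'\,(y_i(W_i)-y_i)\big]+\frac{q'My}{V}. \tag{2.2}$$

The first term is a weighted sum of treatment effects. Its weights may be negative, but it equals $\tau_0$ under constant effects $y_i(w)-y_i=\tau_0f_i(w)$. We call $q'My$ the **selection term**. Adding noise with mean zero given $W_i$ to the outcomes changes nothing, so $y_i$ may be read as a conditional mean.

### 2.1. Core intuition

Take TWFE on a balanced panel with $T$ periods, and let $Q=I_T-\mathbf 1\mathbf 1'/T$ demean over time. Then
$$q'My=\frac1{2n}\sum_{i,j}(q_i-q_j)'\,Q\,(y_i-y_j).$$
Random timing makes the first factor of each summand zero. Parallel trends makes $Q(y_i-y_j)$ zero.

With $T=2$, demeaned paths are scalars, so a summand vanishes only if one of its factors does. With $T\ge3$, two demeaned paths can be nonzero and perpendicular. If $Qq_i=a+Ay_i$ with $A'=-A$ and $A\mathbf 1=0$, every summand vanishes for all outcomes, although treatment is confounded.

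The general pattern comes from the identity
$$4\,q'My=\|M(q+y)\|^2-\|M(q-y)\|^2. \tag{2.3}$$
The selection term vanishes exactly when $q+y$ and $q-y$ have the same residual sum of squares. One way to ensure this is for $q+y$ to be the image of $q-y$ under a map that preserves residual sums of squares. We show that all justifications of maximal dimension work this way.

### 2.2. General setup

We first remove unit-specific controls, such as unit effects. Let $K_i\subset\mathbb R^{T_i}$ contain the vectors that lie in $\mathcal C$ when padded with zeros for the other units. Project $q_i,y_i,X_i$ onto $K_i^\perp$, and use orthonormal coordinates on that space, whose dimension we call $d_i$. Drop units with $d_i=0$.

This normalization preserves $q'My$, so we keep the same symbols. Afterward, each diagonal block $M_{ii}$ is positive definite. Let $D=\sum_i d_i$. For balanced TWFE, $d_i=T-1$.

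**Assumption 1.** Each $X_i$ has rank $d_i$. Equivalently, each $H_{ii}$ is positive definite.

This holds whenever the controls include period effects or, in a cross-section, an intercept.

**Definition 2.1.** A *justification* is a list $S=(S_1,\dots,S_n)$ of nonempty sets $S_i\subset\mathbb R^{2d_i}$ such that $q'My=0$ whenever $(q_i,y_i)\in S_i$ for all $i$. Its *dimension* is the sum of the Hausdorff dimensions of the $S_i$.

The dimension counts how many of the $2D$ unknowns the assumption leaves free. The implicit design $q_i=X_i\delta$ leaves $D$ free, as does the outcome model $y_i=X_i\gamma$. Common parameters such as $\delta$ index different justifications, and the researcher need not know them.

The *symmetry group* of the specification is
$$\mathcal G=\{O=\mathrm{diag}(O_1,\dots,O_n):\ O_i\in\mathbb R^{d_i\times d_i},\ O'MO=M\}.$$
It depends only on the controls. For $O\in\mathcal G$ and a coefficient vector $\gamma$, let $S_i(O,\gamma)$ be the set of solutions to
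$$(I-O_i)\,q_i+(I+O_i)\,y_i=X_i\gamma. \tag{2.4}$$

**Theorem 2.2.** *Under Assumption 1:*

1. *Every justification has dimension at most $D$.*
2. *For each $O\in\mathcal G$ and each $\gamma$, the list $S(O,\gamma)$ is a justification of dimension $D$.*
3. *Every justification $S$ of dimension $D$ satisfies $S_i\subset S_i(O,\gamma)$ for all $i$, for a unique $O\in\mathcal G$ and a unique vector $X\gamma$.*
4. *If every $H_{ii}$ has largest eigenvalue below $1/2$, then $\mathcal G$ is the set of block-diagonal orthogonal matrices that map $\mathcal C$ onto itself.*

Part (1) says that mixing design assumptions with outcome assumptions never reduces the total number of restrictions. Parts (2) and (3) say which mixtures avoid increasing it. As with implicit designs, a solution is relevant only where $q_i$ arises from proper probabilities.

The theorem covers assumptions that concern only assignment, but let assignment respond to outcomes. A *selection rule* for unit $i$ is an arbitrary function from its untreated path to its assignment probabilities. The path ranges over a nonempty open subset of $\mathbb R^{T_i}$. Call a list of rules *harmless* if the selection term vanishes for all paths in these sets.

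**Corollary 2.3.** *Under Assumption 1, selection rules are harmless if and only if, in normalized coordinates,*
$$q_i=X_i\delta+A_iy_i$$
*for some $\delta$ and some $A=\mathrm{diag}(A_1,\dots,A_n)$ with $A'M+MA=0$. If $\mathcal G$ is finite, then $A=0$.*

Rules that ignore outcomes have $A=0$, which recovers Chen's implicit designs for (2.1). The other solutions are forms of confounding that the regression cancels. They can be computed from the controls by solving a linear system. They do not contradict Chen's characterization, which holds $\pi_i$ fixed as outcomes vary.

## 3. Theoretical applications and examples

### 3.1. When the list is exhaustive

Theorem 2.2 leaves room for justifications of lower dimension. For instance, $q'My$ may vanish in one population because unrelated biases offset each other. To exclude such accidents, we vary the composition of the population.

Give unit $i$ a weight $\mu_i>0$ in all of its periods, and let $\Omega_\mu$ be the resulting diagonal matrix. Take $X$ to have full column rank. The weighted regression has selection term $q'M_\mu y$, where
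$$M_\mu=\Omega_\mu-\Omega_\mu X(X'\Omega_\mu X)^{-1}X'\Omega_\mu .$$

Call $(q,y)$ **stable** if $q'M_\mu y=0$ for all positive $\mu$. The selection term is rational in $\mu$, so an unstable pair has selection bias for almost every $\mu$. When units represent types and $\mu$ gives their frequencies, stability means that identification does not depend on those frequencies.

Table 1 lists three settings. In (A) and (B), let $M^x$ be the $n\times n$ residual maker for the unit-level covariates $x_i$. Link units $i$ and $j$ if $M^x_{ij}\ne0$, and call the connected sets of units *components*. There is only one component unless the covariates are fully interacted with some partition of the units.

**Table 1. Specifications in Theorem 3.1**

| | Controls | Conditions | Symmetry group |
|---|---|---|---|
| (A) | $x_i'\gamma$ | Cross-section; $x_i$ includes a constant | One sign per component |
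| (B) | $\alpha_i+x_i'\gamma_t$ | Balanced panel; $x_i$ includes a constant | One orthogonal matrix of order $T-1$ per component |
| (C) | $\alpha_i+\lambda_t+x_{it}'\gamma$ | Balanced panel; $p=\dim x_{it}\ge2$; generic covariates | $\{I,-I\}$ |

*Notes.* In (C), let $Z_i\in\mathbb R^{(T-1)\times p}$ hold unit $i$'s demeaned covariate paths in orthonormal coordinates. "Generic" means that no nonzero polynomial of degree at most two vanishes at all of $Z_1,\dots,Z_n$.

**Theorem 3.1.** *In settings (A)–(C), the symmetry group is as listed in Table 1. A pair $(q,y)$ is stable if and only if it satisfies (2.4) for some $O\in\mathcal G$ and some $\gamma$. In particular:*

1. *In (A), $(q,y)$ is stable if and only if, on each component, $q_i$ or $y_i$ is linear in $x_i$.*
2. *In (C), $(q,y)$ is stable if and only if $q\in\mathcal C$ or $y\in\mathcal C$.*

Part (1) is a converse to double robustness. It allows any mixture of continuous covariates, dummies and interactions. Suppose there is one component and the propensity score is not linear in the controls. Then the only stable defense of the regression is an exactly linear model for untreated outcomes.

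In (B), the normal form of an orthogonal matrix describes all the possibilities. The implicit design holds along time contrasts with eigenvalue $-1$. Conditional parallel trends holds along contrasts with eigenvalue $1$. The remaining contrasts split into planes. On each plane, residualized expected treatment is a fixed multiple of the residualized outcome rotated by a right angle.

Part (2) shows that generic time-varying covariates eliminate these intermediate cases. The condition $p\ge2$ is needed. With $p=1$, $T=4$ and a nonzero skew-symmetric $A$, the pair $q_i=AZ_i$, $y_i=A^2Z_i$ is stable, yet neither $q$ nor $y$ lies in $\mathcal C$.

### 3.2. Confounding that TWFE cancels

Consider balanced TWFE without covariates, with $n\ge2$. We return to the original $T$ coordinates.

**Proposition 3.2.**

1. *Selection rules are harmless if and only if $Qq_i=a+Ay_i$ for a common vector $a$ and a common skew-symmetric matrix $A$ with $A\mathbf 1=0$.*
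2. *If, in addition, the paths range over open boxes and each $q_{it}$ depends only on $y_{i1},\dots,y_{it}$, then $A=0$.*

The matrices in part (1) form a space of dimension $(T-1)(T-2)/2$. All of them can arise under staggered adoption with the usual treatment indicator. Let the probability of adopting at date $g\in\{2,\dots,T\}$ be
$$b_g+(Ay_i)_g-(Ay_i)_{g-1},$$
with the remaining probability on never adopting. If $b_g>0$ and $\sum_g b_g<1$, these probabilities are proper on an open set of paths.

Part (2) is a limitation. Exact cancellation for all outcomes requires assignment probabilities to depend on future outcomes, as when units choose among dates.

### 3.3. What forbidden comparisons buy

Suppose every unit adopts at some date $g\in\{1,\dots,T\}$, according to
$$\pi_i(g)=b_g+\kappa\,(y_{ig}-\bar y_i),\qquad b_g>0,\quad \sum_g b_g=1, \tag{3.1}$$
where $\bar y_i$ is the time average of $y_i$. When $\kappa<0$, units tend to adopt in their bad periods. Outcomes are unrestricted, except that the probabilities must be positive. With $b_g=1/T$, this rule is the first-order approximation to a logit choice of date, $\pi_i(g)\propto\exp(T\kappa y_{ig})$.

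We compare TWFE with *cohort-weighted* estimands
$$\tau_R=\frac1n\sum_i\sum_g\pi_i(g)\sum_tR_{gt}(\bar\pi)\,y_{it}(g),\qquad \bar\pi'R(\bar\pi)=0 .$$
The $T\times T$ matrix $R$ may depend arbitrarily on the cohort shares $\bar\pi=n^{-1}\sum_i\pi_i$. The constraint says that common time shocks cancel.

**Theorem 3.3.** *Suppose (3.1) holds with $T\ge3$, $n\ge2$ and $\kappa\ne0$.*

1. *Code treatment as $0$ before adoption, $1/2$ in the adoption period, and $1$ afterward. Then TWFE has a zero selection term for all outcomes.*
2. *Suppose $R(b)\neq0$ and $R_{gt}(b)\ge0$ for all $t>g$. Then there are outcomes, arbitrarily close to zero, for which all treatment effects vanish and $\tau_R\ne0$.*

Part (1) requires no knowledge of $b$ or $\kappa$. Part (2) covers the covariate-free estimands of Callaway and Sant'Anna (2021), Sun and Abraham (2021), and Borusyak, Jaravel and Spiess (2024), under any convex aggregation based on cohort shares. Within the cohort-weighted class, one must choose between nonnegative weights on treatment effects and protection against (3.1).

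For example, let $T=4$, $b_g=1/4$ and $y_{it}=\eta_it$, where the slopes $\eta_i$ have mean zero and variance $\sigma^2$. Let treatment have no effect. Cohort $g$ has mean slope $4\kappa\sigma^2(g-5/2)$, so parallel trends fails for every pair of cohorts. Comparing cohort 2 with the not-yet-treated cohort 4, from period 1 to period 3, gives $-16\kappa\sigma^2$. The TWFE estimand in part (1) is exactly zero.

**Remark 3.4.** Two variations show what the hypotheses do.

(i) If the adoption period is coded as fully treated, the selection term is $(\kappa/2)\,y'My$.

(ii) Keep the half coding, but use the backward-looking rule $\pi_i(g)=b_g+\kappa y_{ig}$, with the remaining probability on never adopting. The selection term is
$$n\kappa\,\mathrm{Cov}_n\Big(\bar y_i,\ \sum_t\big(t-\tfrac{T+1}2\big)y_{it}\Big),$$
where $\mathrm{Cov}_n$ is the covariance across units. Of all the second moments of outcomes, only the covariance between level and linear trend matters.

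## 4. Extension: Other estimators

*Several treatment regressors.* Suppose (2.1) has $k$ treatment regressors with expectations $q^{(1)},\dots,q^{(k)}$, and its Gram matrix is invertible. Absent treatment effects, their coefficient vector is an invertible matrix times $(q^{(l)\prime}My)_{l\le k}$. It vanishes exactly when all $k$ selection terms do, so the results above apply to each regressor. They do not classify the assumptions that justify one of these coefficients alone.

*Two-stage least squares.* The same reasoning covers just-identified two-stage least squares with fixed controls and a nonsingular first stage. There, $q^{(l)}$ is the expectation of the $l$th excluded instrument.

*Oaxaca–Blinder.* Kline (2011) shows that regression imputation recovers the average effect on the treated if either the odds of treatment or the untreated outcome is linear. Theorem 3.1 gives the converse.

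**Corollary 4.1.** *In setting (A), let treatment be binary with probabilities $\pi_i\in(0,1)$. Let $\beta_\mu$ be the $\mu$-weighted population coefficient of the outcome on $x_i$ among the untreated. The estimand*
$$\frac{\sum_i\mu_i\pi_i\,(y_i(1)-x_i'\beta_\mu)}{\sum_i\mu_i\pi_i}$$
*equals the $\mu$-weighted average effect on the treated for all positive $\mu$ if and only if, on each component, $\pi_i/(1-\pi_i)$ or $y_i$ is linear in $x_i$.*

## 5. Conclusion

The controls of a regression determine, through their symmetries, which assumptions of maximal dimension can justify it. In a cross-section, the usual choice between a design and an outcome model is the only one that survives changes in population composition. Evidence against the implicit design therefore puts the whole burden on the outcome model.

For TWFE without covariates, that choice is not exhaustive. Evidence against both random timing and parallel trends does not by itself establish selection bias. Moving to an estimator without negative weights can introduce such bias, so the move changes the identifying assumptions as well as the estimand.

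## References

Angrist, J. (1998). Estimating the labor market impact of voluntary military service using Social Security data on military applicants. *Econometrica* 66.

Arkhangelsky, D., and G. Imbens (2022). Doubly robust identification for causal panel data models. *Econometrics Journal* 25.

Ashenfelter, O. (1978). Estimating the effect of training programs on earnings. *Review of Economics and Statistics* 60.

Athey, S., and G. Imbens (2022). Design-based analysis in difference-in-differences settings with staggered adoption. *Journal of Econometrics* 226.

Blandhol, C., J. Bonney, M. Mogstad, and A. Torgovitsky (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Borusyak, K., X. Jaravel, and J. Spiess (2024). Revisiting event-study designs: Robust and efficient estimation. *Review of Economic Studies* 91.

Callaway, B., and P. Sant'Anna (2021). Difference-in-differences with multiple time periods. *Journal of Econometrics* 225.

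Cattaneo, M., M. Jansson, and W. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113.

Chabé-Ferret, S. (2015). Analysis of the bias of matching and difference-in-difference under alternative earnings and selection processes. *Journal of Econometrics* 185.

Chattopadhyay, A., and J. Zubizarreta (2023). On the implied weights of linear regression for causal inference. *Biometrika* 110.

Chen, J. (2024). Potential weights and implicit causal designs in linear regression. arXiv:2407.21119, revised version.

Courant, T. (1990). Dirac manifolds. *Transactions of the American Mathematical Society* 319.

de Chaisemartin, C., and X. D'Haultfœuille (2020). Two-way fixed effects estimators with heterogeneous treatment effects. *American Economic Review* 110.

Ghanem, D., P. Sant'Anna, and K. Wüthrich (2022). Selection and parallel trends. arXiv:2203.09001.

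Goldsmith-Pinkham, P., P. Hull, and M. Kolesár (2024). Contamination bias in linear regressions. *American Economic Review* 114.

Goodman-Bacon, A. (2021). Difference-in-differences with variation in treatment timing. *Journal of Econometrics* 225.

Heckman, J., and R. Robb (1985). Alternative methods for evaluating the impact of interventions. In *Longitudinal Analysis of Labor Market Data*. Cambridge University Press.

Huber, M. (2026). When do treatment changes identify causal effects? arXiv:2606.02234.

Kline, P. (2011). Oaxaca–Blinder as a reweighting estimator. *American Economic Review: Papers and Proceedings* 101.

Marx, P., E. Tamer, and X. Tang (2022). Parallel trends and dynamic choices. arXiv:2207.06564.

Oxley, J. (2011). *Matroid Theory*, 2nd ed. Oxford University Press.

Rambachan, A., and J. Roth (2020). Design-based uncertainty for quasi-experiments. arXiv:2008.00602.

Robins, J., M. Sued, Q. Lei-Gomez, and A. Rotnitzky (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science* 22.

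Sun, L., and S. Abraham (2021). Estimating dynamic treatment effects in event studies with heterogeneous treatment effects. *Journal of Econometrics* 225.

Zhao, A., P. Ding, and F. Li (2025). Two-stage least squares with treatment-covariate interactions for treatment effect heterogeneity. arXiv:2502.00251.

## Appendix A. Proofs of key results

Write $s=q+y$ and $r=q-y$. Then (2.4) reads $s_i=O_ir_i+X_i\gamma$, and by (2.3) the selection term is a quarter of
$$F(s,r)=s'Ms-r'Mr.$$
Representing maximal isotropic subspaces as graphs of orthogonal maps in these coordinates is classical; see, e.g., Courant (1990).

### A.1. Proof of Theorem 2.2

*Part (2).* If $s=Or+X\gamma$, then $s'Ms=r'O'MOr=r'Mr$. Each $S_i(O,\gamma)$ is an affine space parametrized by $r_i\in\mathbb R^{d_i}$.

*Part (1).* Let $L_i$ be the span of differences of points of $S_i$, in the coordinates $(s_i,r_i)$, and let $L=\bigoplus_iL_i$. Fix $i\ne j$. Take a double difference of $F$ over two points of $S_i$ and two points of $S_j$, holding the other units fixed. By bilinearity,
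$$s_i'M_{ij}s_j=r_i'M_{ij}r_j\quad\text{for all }(s_i,r_i)\in L_i,\ (s_j,r_j)\in L_j .$$
Let $M^\circ=\mathrm{diag}(M_{11},\dots,M_{nn})$ and $N=M-M^\circ$. The display says that the bilinear form with matrix $\mathrm{diag}(N,-N)$ vanishes on $L\times L$.

The normalization and Assumption 1 give $0\prec M^\circ\prec I$. For nonzero $v\in\mathcal C$, we have $v'Nv=-v'M^\circ v<0$. For nonzero $v\in\mathcal C^\perp$, we have $v'Nv=v'(I-M^\circ)v>0$. So $N$ has at least $\dim\mathcal C$ negative eigenvalues and at least $D-\dim\mathcal C$ positive ones. It is therefore nonsingular.

Thus $L$ lies in its own orthogonal complement under a nondegenerate form on $\mathbb R^{2D}$, which gives $\dim L\le D$. The Hausdorff dimension of $S_i$ is at most $\dim L_i$, and the claim follows.

*Part (3).* Equality forces $\dim L=D$. It also forces each $S_i$ to have Hausdorff dimension $\dim L_i$. The zero set of a nonzero polynomial on $\mathbb R^k$, $k\ge1$, has Hausdorff dimension at most $k-1$. Hence any polynomial that vanishes on $S_i$ vanishes on its affine hull.

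Applying this one unit at a time, $F$ vanishes on the product of the affine hulls. Taking the quadratic part shows that $F=0$ on $L$.

In particular, $s_i'M_{ii}s_i=r_i'M_{ii}r_i$ on $L_i$. Since $M_{ii}\succ0$, the map $(s_i,r_i)\mapsto r_i$ is injective on $L_i$, so $\dim L_i\le d_i$. These dimensions sum to $D$, so all are equalities. Therefore $L_i$ is the graph of a linear map $s_i=O_ir_i$. Then $F=0$ on $L$ gives $O'MO=M$.

The affine hull of $S_i$ is $\{s_i=O_ir_i+c_i\}$ for some $c_i$. Setting $r=0$ gives $c'Mc=0$, so $c\in\mathcal C$. Any $d_i$-dimensional affine space containing $S_i$ equals this hull, which gives uniqueness.

*Part (4).* An orthogonal matrix preserving $\mathcal C$ commutes with $M$, so it satisfies $O'MO=M$.

Conversely, let $O\in\mathcal G$. Since $\|MOv\|=\|Mv\|$, we have $O\mathcal C\subset\mathcal C$, and hence $MO=MOM$. This matrix is an isometry of $\mathcal C^\perp$ and vanishes on $\mathcal C$, so $MOO'M=M$.

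The symmetric block-diagonal matrix $E=OO'-I$ thus satisfies $MEM=0$. Let $h<1/2$ bound the eigenvalues of all the $H_{ii}$. Then $\operatorname{tr}(E^2H)=\sum_i\operatorname{tr}(E_i^2H_{ii})\le h\operatorname{tr}E^2$, and
$$0=\operatorname{tr}(EMEM)=\operatorname{tr}E^2-2\operatorname{tr}(E^2H)+\operatorname{tr}\big((HEH)^2\big)\ge(1-2h)\operatorname{tr}E^2 .$$
Hence $E=0$. The threshold $1/2$ plays a similar role in Cattaneo, Jansson and Newey (2018). ∎

### A.2. Proof of Corollary 2.3

Sufficiency holds because $(X\delta+Ay)'My=\tfrac12y'(A'M+MA)y$.

For necessity, let $S_i$ contain the normalized pairs $(q_i,y_i)$ generated by unit $i$'s rule. Its projection onto $y_i$ is open, so its Hausdorff dimension is at least $d_i$. By Theorem 2.2(1) and (3), $S_i$ lies in a $d_i$-dimensional affine space. That space projects onto the whole $y_i$-space, so it is a graph $q_i=a_i+A_iy_i$.

The polynomial $(a+Ay)'My$ vanishes on an open set. Its linear part gives $Ma=0$, and its quadratic part gives $A'M+MA=0$. Finally, this equation implies $e^{tA}\in\mathcal G$ for all real $t$, so a finite $\mathcal G$ forces $A=0$. ∎

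### A.3. Proof of Theorem 3.1

A *circuit* of a subspace $K\subset\mathbb R^n$ is a nonzero vector of $K$ with minimal support. The next lemma uses the fundamental circuits of matroid theory (Oxley, 2011).

**Lemma A.1.** *Any subspace $K\subset\mathbb R^n$ is a direct sum of subspaces $K^1,\dots,K^m$ with disjoint supports and with the following property. Every quadratic form on $K$ that vanishes at all circuits vanishes on each $K^l$.*

*Proof.* Row reduction gives an index set $\mathcal E$ and a basis $(c_e)_{e\in\mathcal E}$ of $K$, where $c_e$ equals one at $e$ and zero on the rest of $\mathcal E$. A vector in $K$ is determined by its coordinates in $\mathcal E$, so each $c_e$ is a circuit.

Join $e$ and $e'$ when the supports of $c_e$ and $c_{e'}$ meet. Let the $K^l$ be the spans of the connected components of this graph. Their supports are disjoint.

Let $\beta$ be the symmetric bilinear form of a quadratic form that vanishes at all circuits. We show that $\beta(c_e,c_{e'})=0$ by induction on the distance $k$ between $e$ and $e'$. The case $k=0$ holds because $c_e$ is a circuit.

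For $k\ge1$, take a shortest path $e=e_0,\dots,e_k=e'$. For each $j\ge1$, choose an index $i_j$ in the supports of both $c_{e_{j-1}}$ and $c_{e_j}$. Since the path is shortest, no other vector on it is nonzero at $i_j$. Require $c=\sum_jt_jc_{e_j}$ to vanish at $i_1,\dots,i_k$. This determines $(t_0,\dots,t_k)$ up to scale, and a nonzero solution has every $t_j\ne0$.

Take any vector of $K$ supported within the support of $c$. It is a combination of the same $c_{e_j}$, and it vanishes at $i_1,\dots,i_k$. It is therefore proportional to $c$, so $c$ is a circuit. By the induction hypothesis, $0=\beta(c,c)=2t_0t_k\,\beta(c_e,c_{e'})$. ∎

**The groups in (A) and (B).** Let $d=1$ in (A) and $d=T-1$ in (B). Then $M=M^x\otimes I_d$, with $M^x_{ii}>0$ after normalization. The equation $O'MO=M$ says that $O_i'O_j=I$ whenever $M^x_{ij}\ne0$. So each $O_i$ is orthogonal, and $O_i$ is constant on components.

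**The group in (C).** After demeaning over time, $\mathcal C=\{(\lambda+Z_i\gamma)_{i\le n}\}$ with $\lambda\in\mathbb R^d$ and $d=T-1$.

No nonzero vector of $\mathcal C$ is supported on one unit. Otherwise some nonzero affine function would vanish at all but one $Z_i$. Multiplying it by a nonzero affine function that vanishes at the remaining point would contradict genericity. So no further normalization occurs.

Let $O\in\mathcal G$. Since $O\mathcal C\subset\mathcal C$, there are matrices $B,\Gamma,B_1,\Gamma_1$ with
$$O_i=B+Z_i\Gamma,\qquad O_iZ_i=B_1+Z_i\Gamma_1\qquad\text{for all } i.$$
By genericity, $BZ+Z\Gamma Z=B_1+Z\Gamma_1$ identically in $Z$. The quadratic part, evaluated at $Z=\Gamma'$, gives $\Gamma=0$. The linear part, evaluated at rank-one matrices, shows that every nonzero vector is an eigenvector of $B$. Thus $O$ is a scalar matrix, and $O=\pm I$.

**Sufficiency.** In all three settings, each $O\in\mathcal G$ has orthogonal blocks and preserves $\mathcal C$. The quantity $r'M_\mu r=\min_{\delta}\sum_i\mu_i\|r_i-X_i\delta\|^2$ is then unchanged when $r$ is replaced by $Or+X\gamma$. So (2.4) implies $4q'M_\mu y=s'M_\mu s-r'M_\mu r=0$.

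**Necessity in (A) and (B).** Let $x$ be the $n\times p$ covariate matrix, taken to have full column rank, and let $K=\ker x'$. Let $M^x_\mu$ be defined as $M_\mu$ with $x$ in place of $X$. For $u,v\in\mathbb R^n$, the Schur complement and Cauchy–Binet formulas give
$$\det\big(x'\mathrm{diag}(\mu)x\big)\,u'M^x_\mu v=\sum_{|\mathcal I|=p+1}\Big(\prod_{i\in\mathcal I}\mu_i\Big)\det[x_{\mathcal I},u_{\mathcal I}]\,\det[x_{\mathcal I},v_{\mathcal I}].$$
Write $\det[x_{\mathcal I},u_{\mathcal I}]=c_{\mathcal I}'u$. The vector $c_{\mathcal I}$ lies in $K$ and is supported in $\mathcal I$. If $x_{\mathcal I}$ has rank $p$, then $c_{\mathcal I}$ spans all vectors of $K$ supported in $\mathcal I$.

A circuit with $k$ nonzero entries involves rows of rank $k-1$. Its support therefore extends to a set $\mathcal I$ of size $p+1$ and rank $p$. So every circuit is proportional to some $c_{\mathcal I}$.

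Apply the display to each of the $d$ coordinates of $q$ and $y$, and sum. Stability makes the coefficient of every monomial in $\mu$ vanish. Hence the quadratic form
$$c\mapsto\Big(\sum_ic_iq_i\Big)'\Big(\sum_ic_iy_i\Big)$$
vanishes at all circuits. By Lemma A.1, it vanishes on each $K^l$. That is, $\|\sum_ic_is_i\|=\|\sum_ic_ir_i\|$ for all $c\in K^l$.

The map $\sum_ic_ir_i\mapsto\sum_ic_is_i$, for $c\in K^l$, is thus a well-defined linear isometry. Extend it to an orthogonal matrix on $\mathbb R^d$, and let $O_i$ be this matrix for every $i$ in the support of $K^l$.

These supports cover all units, because $M^x_{ii}>0$. The matrix $M^x$ projects onto $K$, so it is block diagonal along the supports. Hence $O\in\mathcal G$. Finally, $\sum_ic_i(s_i-O_ir_i)=0$ for all $c\in K$, which means that $s-Or\in\mathcal C$.

**Necessity in (C).** Work on the hyperplane $\sum_i\mu_i=1$. Define
$$C_\mu(a,b)=\sum_i\mu_ia_i'b_i-\Big(\sum_i\mu_ia_i\Big)'\Big(\sum_i\mu_ib_i\Big).$$
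Put $\Sigma=C_\mu(Z,Z)$, $u=C_\mu(Z,q)$, $v=C_\mu(Z,y)$ and $\Delta=\det\Sigma$. The selection term is $C_\mu(q,y)-u'\Sigma^{-1}v$. Stability gives the polynomial identity
$$\Delta\cdot C_\mu(q,y)=u'\operatorname{adj}(\Sigma)\,v, \tag{A.1}$$
which extends to complex $\mu$ on the hyperplane.

*Step 1: $\Delta$ is irreducible.* Let $\bar Z=\sum_i\mu_iZ_i$ and $P=\sum_i\mu_iZ_i'Z_i$, so that $\Sigma=P-\bar Z'\bar Z$. By genericity, the entries of $\bar Z$ and the upper-triangular entries of $P$ form part of an affine coordinate system on the hyperplane. Replacing $P$ by $\Sigma$ is a polynomial change of coordinates with a polynomial inverse. In the new coordinates, $\Delta$ is the determinant of a generic symmetric matrix, which is irreducible over $\mathbb C$.

*Step 2: one projection coefficient is a polynomial.* Where $\Delta=0$, the matrix $\operatorname{adj}(\Sigma)$ is symmetric of rank at most one. It thus equals $\xi\xi'$ for some complex vector $\xi$. By (A.1), $(\xi'u)(\xi'v)=0$ there.

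So the irreducible hypersurface $\{\Delta=0\}$ is covered by the algebraic sets $\{\operatorname{adj}(\Sigma)u=0\}$ and $\{\operatorname{adj}(\Sigma)v=0\}$. It must lie in one of them. By the symmetry between $q$ and $y$, suppose it lies in the first. The Nullstellensatz shows that $\Delta$ divides each entry of $\operatorname{adj}(\Sigma)u$. Therefore $\delta=\Sigma^{-1}u$ is a polynomial in $\mu$.

*Step 3: $\delta$ is constant.* Let $\ell=\min(d,p)$. By Cramer's rule, each entry of $\operatorname{adj}(\Sigma)u$ has the form $\det(\tilde P-\bar Z'\tilde Z)$, with $\tilde P$ and $\tilde Z$ affine in $\mu$. The matrix $\bar Z'\tilde Z$ has quadratic entries and rank at most $\ell$. Expanding the determinant in complementary minors bounds its degree by $p+\ell$.

Now take a line on which $P=tI_p$ and $\bar Z=tZ_0$, where $Z_0'Z_0=\mathrm{diag}(I_\ell,0)$. On this line $\Delta=(t-t^2)^\ell t^{p-\ell}$, so $\Delta$ has degree at least $p+\ell$. The quotient $\delta$ is therefore constant.

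*Step 4: the residual is a period effect.* Let $e_i=q_i-Z_i\delta$, so that $C_\mu(Z,e)=0$ identically. Putting weight $1/2$ on units $i$ and $j$ gives $(Z_i-Z_j)'(e_i-e_j)=0$.

Let $z_i^k$ be column $k$ of $Z_i-Z_1$, and let $\tilde e_i=e_i-e_1$. The last identity implies $(z_j^k)'\tilde e_i=-\tilde e_j'z_i^k$ for all $i,j$. By genericity, the vectors $z_j^k$, $j\le n$, span $\mathbb R^d$. Hence $\tilde e_i=B_kz_i^k$ for a matrix $B_k$ that does not depend on $i$.

Since $p\ge2$, we obtain $B_1z_i^1=B_2z_i^2$ for all $i$. Genericity forces $B_1=B_2=0$. So $e_i$ is constant in $i$, and $q\in\mathcal C$. The other case in Step 2 gives $y\in\mathcal C$. ∎

### A.4. Proof of Proposition 3.2

Every entry of $M^x=I_n-\mathbf 1\mathbf 1'/n$ is nonzero. So $A'M+MA=0$ is equivalent to $A_i'+A_j=0$ for all $i,j$. Part (1) follows from Corollary 2.3.

For part (2), $q_{it}-q_{i1}$ does not depend on $y_{ik}$ for $k>t$. Hence $A_{tk}=A_{1k}$ for all $t<k$. Proceed downward from $k=T$, and suppose all columns after $k$ vanish. By skew-symmetry, column $k$ is zero in rows $t\ge k$. Its remaining entries are equal and sum to zero, so it vanishes too. ∎

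### A.5. Proofs of Theorem 3.3 and Remark 3.4

*Part (1).* Let $J_{tg}=\operatorname{sign}(t-g)$. The regressor is $f_t(g)=(1+J_{tg})/2$, and (3.1) reads $\pi_i=b+\kappa Qy_i$. Therefore
$$Qq_i=\tfrac12QJb+\tfrac\kappa2\,QJQ\,y_i .$$
The matrix $QJQ$ is skew-symmetric and annihilates $\mathbf 1$, so Proposition 3.2(1) applies. Also $V>0$, because dates 1 and 2 have positive probability and $f(1)-f(2)$ is not constant over time when $T\ge3$.

*Part (2).* Write $R=R(b)$. Suppose that $\tau_R=0$ for all sufficiently small outcomes without treatment effects. Take $y_1=v$, $y_2=-v$, and all other paths zero. Then $\bar\pi=b$ and $\tau_R=(2\kappa/n)\,v'QRv$. So $U=QR$ is skew-symmetric. Write $R=U+\mathbf 1c'$, where $c_t$ is the mean of column $t$ of $R$.

We show by downward induction that every column of $R$ vanishes. Suppose the columns after $t$ do. Then so do those of $U$, and skew-symmetry gives $U_{gt}=0$ for $g\ge t$. Thus $R_{gt}=c_t$ for $g\ge t$. The constraint $b'R=0$ gives
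$$c_t\sum_{g\ge t}b_g=-\sum_{g<t}b_gR_{gt}\le0. \tag{A.2}$$
Because $c_t$ is the column mean, $\sum_{g<t}R_{gt}=(t-1)c_t\le0$. These entries are nonnegative, so they are all zero. Then (A.2) gives $c_t=0$. Hence $R=0$, a contradiction.

*Remark 3.4.* In (i), the full coding adds $\pi_i/2$ to $q_i$. This adds $(\kappa/2)\,y'My$ to the selection term.

In (ii), let $\tilde y_i$ be $y_i$ minus its mean across units. The selection term is $(\kappa/2)\sum_i\tilde y_i'QJ\tilde y_i$. Since $\mathbf 1'J\mathbf 1=0$, we have $QJ=QJQ+J\mathbf 1\mathbf 1'/T$. The first summand is skew-symmetric and contributes nothing. The second gives the stated formula, because $(J\mathbf 1)_t=2t-T-1$. ∎

### A.6. Proof of Corollary 4.1

Let $\nu_i=\mu_i(1-\pi_i)$ and $o_i=\pi_i/(1-\pi_i)$. Then $\beta_\mu$ is the $\nu$-weighted least-squares coefficient of $y$ on $x$. The estimand minus the average effect on the treated is
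$$\frac{\sum_i\nu_io_i\,(y_i-x_i'\beta_\mu)}{\sum_i\mu_i\pi_i}=\frac{o'M_\nu y}{\sum_i\mu_i\pi_i}.$$
As $\mu$ ranges over all positive vectors, so does $\nu$. The proof of Theorem 3.1(1) applies to any real vector $q$, and taking $q=o$ gives the result. ∎
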